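# Delay-Independent Passive Teleoperation between Resettable Nonlinear Stations Is Necessarily Wave-Based

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove a converse of the Anderson–Spong scattering theorem. Consider two nonlinear time-invariant stations that depend continuously on their data and can be brought back to rest at arbitrarily small energy cost. Their interconnection is passive for all constant delays if and only if the transmitted signals carry an energy for which each station is passive on its own. This energy is causal and nondecreasing, but it may have memory and need not be quadratic. Delay-independent stability against all passive operators and environments forces the same structure, up to nonnegative weights on the two ports. For stable rational stations we obtain classical wave variables, after deleting idle wires and inserting mutually inverse, possibly irrational, filters. Finally, every passive scattering behavior designed for a known delay has a wave-based realization after attenuation by $1/\sqrt2$. This constant is optimal even among nonlinear wave-based realizations.

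## I. INTRODUCTION

A force-reflecting teleoperator closes a feedback loop across a communication link, and *delay* in that link can generate energy. The scattering transformation [1] and wave variables [2] prevent this. Each transmitted signal is assigned an energy, and neither side may send more energy than it has received. The resulting guarantee holds for every constant delay. The method has been extended to non-passive subsystems [3], [4] and to dissipative networks [5]. Time-domain passivity control [6] and energy tanks [7] use related bookkeeping.

Wave transformations also affect transparency [8], so better communication laws continue to be sought. Tran, Miyoshi, and Tho [9] reflect the measured contact force between nonlinear manipulators. They compensate the resulting passivity shortage by an *upper strictly passive* (USP) wave law, optimize its parameters, and point to channels with redundant ports as a next step. All these results give sufficient conditions. They leave open whether some other delay-independent architecture could outperform every wave-based one.

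Converse results are available for neighboring questions. Stability against all passive environments forces passivity at the external port [10], [11], but this says nothing about an internal link. For delay-free linear systems on acyclic graphs, neutral supply rates on the links exist if an additive Lyapunov function is assumed [12]. For linear systems, delay-independent stability has frequency-wise tests [13], and scalings are exact for one repeated scalar block and one full block [14]. This last fact is the closest precedent for our linear result. To our knowledge, no converse was known for nonlinear teleoperators.

The present paper asks whether wave-based communication is necessary, and what it costs. We obtain the following results:

- For continuous, resettable, time-invariant nonlinear stations, passivity for all constant delays is equivalent to the existence of generalized wave energies (Theorem 1);
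- In the same class, a delay-independent velocity bound against passive terminations is equivalent to a weighted wave inequality with the same constant. Stability without any uniform bound also implies weighted wave energies (Theorem 2);
- For stable rational stations and the usual quadratic supply rates, the same port behavior is realized by classical multi-port wave variables, with no strictness assumption (Theorem 3);
- Every wave-based teleoperator obeys a four-experiment inequality that passivity at one delay does not imply. It yields the sharp factor $1/\sqrt2$ (Theorem 4).

*Notations:* $\mathcal L_{2e}$ is the space of locally square integrable signals on $[0,\infty)$, and $\|w\|_t$ is the $\mathcal L_2$ norm on $[0,t]$. We write $\|w\|$ when $t=\infty$. The operator $\Delta_\theta$ delays a signal by $\theta$ and pads it with zeros. For $i\in\{m,s\}$, the other index is $\bar\imath$. We write $r^+=\max(r,0)$ and $\Pi[w]=w^*\Pi w$. The space $\mathcal H_\infty$ refers to the right half-plane, and $\mathcal{RH}_\infty$ is its real rational part.

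## II. PROBLEM DESCRIPTION

A *station* is a causal map $(a_i,v_i)\mapsto(y_i,u_i)$ between vector-valued $\mathcal L_{2e}$ signals that commutes with all $\Delta_\theta$. It describes a system started at rest. The pair $(a_i,y_i)$ forms the physical port, $v_i$ is received from the link, and $u_i$ is sent. The components of $u_i$ are called *wires*. Their number and meaning are arbitrary, and the two ports may have different dimensions.

The master and slave stations are connected by

$$v_s=\Delta_Tu_m,\qquad v_m=\Delta_Tu_s,\qquad T>0. \tag{1}$$

The loop is well posed by the method of steps. The stations stay fixed when $T$ varies.

Each port has a *supply rate* $\sigma_i$, a quadratic form in $(a_i,y_i)$. The energy supplied through the port is

$$W_i(t)=\int_0^t\sigma_i(a_i,y_i)\,d\tau .$$

Examples are the mechanical power $a^\top y$ and the *scattering rate* $|a|^2-|y|^2$. The teleoperator is *passive at delay $T$* if $W_m(t)+W_s(t)\ge0$ for all port inputs and all $t$.

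**Definition 1.** A *wave energy* is a map $E:\mathcal L_{2e}\times[0,\infty)\to[0,\infty]$ such that

- $E(w,t)$ depends only on $w|_{[0,t]}$ and is nondecreasing in $t$;
- $E(0,t)=0$ and $E(\Delta_\theta w,t+\theta)=E(w,t)$ for all $t,\theta\ge0$.

A pair of stations is *wave-based* if there are wave energies $E_m,E_s$ such that each station, disconnected from the other, satisfies

$$E_i(u_i,t)\le E_{\bar\imath}(v_i,t)+W_i(t)\qquad\text{for all }a_i,\ v_i,\ t. \tag{2}$$

It is *classically* wave-based if (2) holds with $E_i(w,t)=\|w\|_t^2$.

A converse theorem must allow energies with memory and non-quadratic energies. Indeed, inserting an invertible nonlinear filter at one end of a wire and its inverse at the other changes nothing at the ports.

The USP law of [9] fits this setting, with the robots counted as part of the terminations. Take $(a_m,y_m)=(\dot q_m,F_{md})$, $(a_s,y_s)=(F_e,\dot q_{sd})$, and

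$$\sigma_m=F_{md}^\top\dot q_m,\qquad \sigma_s=-F_e^\top\dot q_{sd}-\alpha|\dot q_{sd}|^2, \tag{3}$$

where $\alpha\ge0$ is the passivity shortage of the remote subsystem. That law satisfies

$$|u_m|^2-|v_m|^2=\sigma_m+\gamma_l|\dot q_m|^2,\qquad |u_s|^2-|v_s|^2=\sigma_s+(\gamma_r+\alpha)|\dot q_{sd}|^2 .$$

It is therefore classically wave-based when $\gamma_l\le0$ and $\gamma_r\le-\alpha$.

To derive (2) from properties of the closed loop, we make two assumptions on each station.

**Assumption 1 (Continuity).** The station is the response from $x(0)=0$ of a causal, time-invariant, forward complete system with state $x$ in a normed space. For every $\tau$ and every fixed $a\in\mathcal L_2[0,\tau]$, the map $(x(0),v)\mapsto(x(\tau),y,u)$ is continuous, with signals measured in $\mathcal L_2[0,\tau]$.

**Assumption 2 (Resettability).** For every state $\bar x$ and every budget $\varepsilon>0$, there is a well-posed, forward complete feedback $a=k(x)$, called a *reset law*, under which:

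- (R1) $W(t)\le\varepsilon$ for all $t$, all $v$, and all $x(0)$ in a neighborhood of $\bar x$;
- (R2) $(x(0),v)\mapsto(x(\tau),u)$ is continuous on every finite horizon $\tau$;
- (R3) $v\in\mathcal L_2$ implies $x(t)\to0$;
- (R4) for every $\eta>0$ there is $\delta>0$ such that $|x(0)|+\|v\|<\delta$ implies $\sup_t|x(t)|+\|u\|<\eta$.

A reset law is an action available to the operator or the environment. It is not part of the controller.

**Remark 1.** A finite-dimensional Hurwitz linear station with $\sigma(0,y)\le0$ satisfies both assumptions with $k=0$. They also hold for the manipulator station

$$M(q)\ddot q+C(q,\dot q)\dot q+B\dot q+Kq=a+G_1v,\qquad y=\dot q,\qquad u=G_2(q,\dot q,a,v),$$

with $\sigma=a^\top y$. Here $M$ is smooth and uniformly positive definite, $C$ is its Coriolis matrix, $B\succ0$, $K\succeq0$, and $G_1,G_2$ are stable proper rational filters. This station may transmit positions, velocities, waves, or measured contact forces.

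To verify the assumptions, note that the energy balance gives forward completeness and Gronwall's inequality gives continuity. Use the soft spring $a=-\kappa q$ as reset law. Then $W(t)\le\kappa|q(0)|^2/2$, which gives (R1) for small $\kappa>0$. Let $f=G_1v$ and

$$H=\tfrac12\dot q^\top M\dot q+\tfrac12q^\top(K+\kappa I)q .$$

We have $\dot H\le c_1|f|^2$, so $(q,\dot q)$ is bounded when $v\in\mathcal L_2$. On any bounded set and for small $\mu>0$, the function $V=H+\mu q^\top M\dot q$ is equivalent to $|q|^2+|\dot q|^2$ and satisfies $\dot V\le-c_2V+c_3|f|^2$. Together with stability of the filters, this gives (R3) and (R4).

## III. ENERGY ANALYSIS OF THE UNROLLED LOOP

We first follow one message as it travels back and forth, meeting a fresh copy of a station at each arrival.

A *chain* $c$ is a finite sequence of *stages* $k=1,\dots,N$. Stage $k$ is a trajectory $(a^k,v^k,y^k,u^k)$ of station $i_k$, from rest, on an interval $[0,t_k]$. The stations alternate, and

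$$t_1\ge\dots\ge t_N,\qquad v^1=0,\qquad v^{k+1}=u^k\ \text{ on }[0,t_{k+1}].$$

Let $w_i(c)$ be the total energy supplied in the stages of station $i$, and let $w(c)=w_m(c)+w_s(c)$.

The next lemma adapts the required supply of Willems [15], assigning it to messages instead of states. It uses neither assumption.

**Lemma 1 (Energy of a message).** A pair of stations is wave-based if and only if $w(c)\ge0$ for every chain $c$.

*Proof.* Suppose that (2) holds. Set $e_0=0$ and $e_k=E_{i_k}(u^k,t_k)$. By causality and monotonicity, the energy received in stage $k$ is at most $e_{k-1}$. Hence $e_k$ is at most $e_{k-1}$ plus the supply of stage $k$, and $0\le e_N\le w(c)$.

Conversely, suppose that $w(c)\ge0$ for all chains. Call $(\theta,c)$ *admissible for $(i,u,t)$* if $\theta\ge0$, the chain $c$ ends at station $i$, $t_N\ge t+\theta$, and $u^N=\Delta_\theta u$ on $[0,t+\theta]$. Define

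$$E_i(u,t)=\inf\{w(c):(\theta,c)\text{ is admissible for }(i,u,t)\}, \tag{4}$$

with $\inf\emptyset=\infty$.

This quantity is nonnegative and depends only on $u|_{[0,t]}$. It is nondecreasing because the admissible set shrinks as $t$ grows. A zero chain gives $E_i(0,t)=0$.

For $\rho\ge0$, the value $E_i(\Delta_\rho u,t+\rho)$ is the infimum (4) restricted to $\theta\ge\rho$. Delaying every stage of a chain by $\rho$ preserves $w(c)$, so this restriction does not change the infimum. Thus $E_i$ is a wave energy.

It remains to prove (2). Take a trajectory $(a,v,y,u)$ of station $i$ with $E_{\bar\imath}(v,t)<\infty$. Let $(\theta,c)$ be admissible for $(\bar\imath,v,t)$. Append to $c$ the stage $\Delta_\theta(a,v,y,u)$ with horizon $t+\theta$. The new chain is admissible for $(i,u,t)$ and has supply $w(c)+W_i(t)$. Taking the infimum gives (2). ∎

A chain uses many copies of each station, whereas the teleoperator has only one. Long delays have been related to spatially extended systems before [16]. We need a version of this idea that also controls the energy spent between stages.

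Fix a *port velocity* $\nu_i$, meaning a linear function of $(a_i,y_i)$ such that $\sigma_i\ge0$ whenever $\nu_i=0$. For mechanical power and for (3), the physical velocity qualifies. Write $\nu=(\nu_m,\nu_s)$. Let $Y(c)$ be the sum of $\|\nu^k\|_{t_k}^2$ over the stages of $c$.

**Lemma 2 (Long delays reproduce chains).** Suppose that Assumptions 1 and 2 hold. Consider a finite list of chains with totals $(w_m,w_s,Y)$. There is a constant $K_0$ with the following property. For every integer $R\ge1$ and all sufficiently large $T$, the loop (1) has a trajectory from rest and a time $\Theta$ such that, for $i\in\{m,s\}$,

$$W_i(\Theta)\le Rw_i+1,\qquad \max_{t\le\Theta}W_i(t)\le Rw_i^++K_0,\qquad \|\nu\|_\Theta^2\ge RY-1. \tag{5}$$

*Proof.* First, we record a property of any fixed reset law. Suppose that $x^j(0)\to x(0)$ and $v^j\to v$ in $\mathcal L_2[0,\infty)$. Then

$$u\in\mathcal L_2,\qquad \|u^j-u\|\to0,\qquad x^j(\tau_j)\to0\ \text{ whenever }\tau_j\to\infty. \tag{6}$$

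Indeed, given $\eta$, take $\delta$ from (R4). By (R3), there is $\theta$ such that $|x(\theta)|+\|v\|_{\mathcal L_2[\theta,\infty)}<\delta/2$. By (R2), the corresponding quantity for $(x^j,v^j)$ is below $\delta$ for large $j$. After time $\theta$, the states and the $\mathcal L_2$ tails of $u$ and $u^j$ are therefore smaller than $\eta$. On $[0,\theta]$, (R2) gives $u^j\to u$. This proves (6).

Next, we schedule the experiment. Repeat the list $R$ times to obtain chains $c_1,\dots,c_J$, each with at most $N$ stages. Divide time into *slots* $[n\ell,(n+1)\ell)$, where $\ell=T/J$. In slot $n$, a station receives what the other sent in slot $n-J$, or zero if $n<J$.

Assign stage $k$ of $c_j$ to its station in slot

$$n(j,k)=(jN+k)J+j .$$

The chains are then executed one after another, they occupy different residue classes modulo $J$, and $n(j,k+1)=n(j,k)+J$. Let $n_*=n(J,N)+1$ and $\Theta=n_*\ell$. Take $T$ so large that $\ell$ exceeds every stage horizon.

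In an assigned slot, the station is driven by the port input of its stage for the duration of that stage. For the rest of the slot we apply a reset law chosen for the final state of that stage. In every other slot we apply a reset law chosen for the state $0$. All these laws have budget $1/(2n_*)$, and none depends on $T$.

Now let $T\to\infty$. Shift the signals of each slot to the origin and extend them by zero. We claim that, for each $n<n_*$ and each station:

1. the state at the start of slot $n$ tends to $0$;
2. the received and sent signals converge in $\mathcal L_2[0,\infty)$;
3. the limiting sent signal is the response, from rest and under the schedule of that slot, to the limiting received signal.

We argue by induction on $n$. Item 1 holds for $n=0$. The received signal in slot $n$ is zero or was sent in slot $n-J$, so it converges. Assumption 1 gives convergence during the stage, if there is one, including convergence of its final state. Property (6) gives convergence during the reset phase. Truncation at $\ell$ is harmless because the limit lies in $\mathcal L_2$. Since $\ell\to\infty$, property (6) also gives item 1 for slot $n+1$. The claim follows.

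We can now identify the limits. By (R4), an unassigned slot with zero limiting input has zero limiting output. Hence all limits in residue class $j$ vanish before slot $n(j,1)$. The first stage of $c_j$ therefore receives zero in the limit. By causality and $t_{k+1}\le t_k$, induction on $k$ shows that each stage converges, on its own interval, to the prescribed stage of $c_j$.

Thus the port velocities of the stages converge in $\mathcal L_2$, and their running supplies converge uniformly. For large $T$, every reset phase starts in the neighborhood required by (R1). Up to any time, the reset phases then contribute at most $1/2$ to each $W_i$. This gives the first and third inequalities in (5).

At any time $t\le\Theta$, at most $R$ copies of the list are complete and at most one is in progress. The second inequality follows, with $K_0$ equal to $1$ plus the sum, over the stages of one list, of the maximal absolute running supplies. ∎

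## IV. NECESSITY OF WAVE-BASED COMMUNICATION

### A. Passivity and Stability of Nonlinear Teleoperators

**Theorem 1 (Converse scattering theorem).** Under Assumptions 1 and 2, the following statements are equivalent.

1. There is a constant $\beta$ such that, for an unbounded set of delays $T$, all trajectories from rest satisfy $W_m(t)+W_s(t)\ge-\beta$ for all $t$.
2. The pair of stations is wave-based.
3. The teleoperator is passive for all positive constant delays, which may differ in the two directions.

The implication from 2 to 3 needs neither assumption.

*Proof.* Suppose that 1 holds and that some chain has $w(c)<0$. By Lemma 2, every sufficiently large delay admits a trajectory with

$$W_m(\Theta)+W_s(\Theta)\le Rw(c)+2 .$$

For large $R$ this contradicts 1. Lemma 1 now gives 2.

The implication from 2 to 3 is the argument of [1], [2]. Let $v_s=\Delta_{T_1}u_m$ and $v_m=\Delta_{T_2}u_s$. Set $e_i(t)=E_i(u_i,t)$, with $e_i(t)=0$ for $t<0$. By (2),

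$$e_m(t)\le e_s(t-T_2)+W_m(t),\qquad e_s(t)\le e_m(t-T_1)+W_s(t).$$

Induction in steps of $\min(T_1,T_2)$ shows that both functions are finite. Adding the inequalities gives

$$W_m(t)+W_s(t)\ge[e_m(t)-e_m(t-T_1)]+[e_s(t)-e_s(t-T_2)]\ge0. \tag{7}$$

Finally, 3 implies 1. ∎

**Remark 2.** The middle expression in (7) is the energy in transit. For classical waves it is the channel storage $\int_{t-T}^t(|u_m|^2+|u_s|^2)\,d\tau$ used in [9]. Under our assumptions, a delay-independent dissipation inequality can thus always be split into two local inequalities and a channel term of this form.

One might hope to avoid waves by asking for stability alone. We now show that this does not help. Let

$$H_i=\sup_{t\ge0}W_i(t).$$

A trajectory is *passively terminated* if $H_m,H_s<\infty$. This is the usual hypothesis that the operator and the environment can supply only a finite amount of energy. With the rates (3), it allows a remote passivity shortage $\alpha$.

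We say that the teleoperator *settles at delay $T$* if its trajectories from rest have two properties:

- $\nu\in\mathcal L_2$ whenever the trajectory is passively terminated;
- $u_m,u_s\in\mathcal L_2$ whenever both ports follow fixed reset laws from some time on.

**Theorem 2 (Stability forces wave energies).** Suppose that Assumptions 1 and 2 hold.

1. *(Uniform bound):* Let $\gamma>0$. The estimate
$$\|\nu\|^2\le\gamma(H_m+H_s) \tag{8}$$
holds for all $T>0$ and all trajectories from rest if and only if the pair is wave-based for the rates $\lambda_i\sigma_i-|\nu_i|^2$, for some $\lambda_m,\lambda_s\in[0,\gamma]$.
2. *(No uniform bound):* If the teleoperator settles at an unbounded set of delays, then the pair is wave-based for the rates $\lambda_i\sigma_i$, for some $\lambda_m,\lambda_s\ge0$ with $\lambda_m+\lambda_s=1$. Both weights are positive if each port can deliver energy, that is, if for each $i$ some closed-loop trajectory from rest has $W_i(t)<0$.

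*Proof.* As in the lossless S-procedure [17], convexity comes from performing experiments one after another. Let $\mathcal K\subset\mathbb R^3$ be the convex hull of the triples $(w_m(c),w_s(c),Y(c))$. We use the minimax theorem [18] in the following form. If $f$ is continuous and affine in each argument, and $\Lambda$ is compact and convex, then $\max_\Lambda\inf_{\mathcal K}f=\inf_{\mathcal K}\max_\Lambda f$.

First, we prove statement 1. If the weighted wave inequalities hold, then (7) gives $\|\nu\|_t^2\le\lambda_mW_m(t)+\lambda_sW_s(t)$, which implies (8).

Conversely, apply Lemma 2 to any finite list of chains. After time $\Theta$, apply reset laws with budget $1$ forever. Then (8) gives

$$RY-1\le\gamma\big(Rw_m^++Rw_s^++2K_0+2\big).$$

Letting $R\to\infty$ yields

$$\max_{\lambda\in[0,\gamma]^2}(\lambda_mw_m+\lambda_sw_s-Y)\ge0 .$$

This holds for all nonnegative integer combinations of chain triples. By homogeneity and continuity, it holds on $\mathcal K$. The minimax theorem provides a single $\lambda\in[0,\gamma]^2$ with $\lambda_mw_m(c)+\lambda_sw_s(c)\ge Y(c)$ for every chain. Lemma 1, applied to the modified rates, proves statement 1.

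We now prove statement 2. Suppose that no such weights exist. By Lemma 1, $\inf_{\mathcal K}(\lambda_mw_m+\lambda_sw_s)<0$ for every $\lambda$ in the simplex. By the minimax theorem, some point of $\mathcal K$ has $w_m<0$ and $w_s<0$. Approximating its coefficients by rationals and clearing denominators gives a finite list of chains with both totals negative.

By Lemma 2, there are a delay $T$ at which the loop settles and port inputs $a^\circ$ on $[0,\Theta]$ such that

$$W_m(\Theta)\le-3,\qquad W_s(\Theta)\le-3 .$$

The resulting velocity $\nu^\circ$ is nonzero, because $\sigma_i\ge0$ when $\nu_i=0$.

Keep this $T$ fixed. By Assumption 1 and the method of steps, the response to $a^\circ$ depends continuously on the initial states and on the $\mathcal L_2$ contents of the link. Hence there are $\eta>0$ and $K_1\ge0$ such that any replay of $a^\circ$ from data smaller than $\eta$ has these properties:

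- each $W_i$ decreases by at least $2$ over the replay;
- each $W_i$ rises by at most $K_1$ above its starting value;
- the $\mathcal L_2$ norm of $\nu$ over the replay is at least $\|\nu^\circ\|_\Theta/2$.

Start from rest and play $a^\circ$. Then apply reset laws with budget $1$. If these laws were kept forever, settling would give $u_m,u_s\in\mathcal L_2$. The link contents would tend to zero, and so would the states by (R3). After a finite time the data are therefore smaller than $\eta$, and we replay $a^\circ$.

Repeat this cycle forever. Each cycle lowers both $W_i$, so $H_i\le K_1$. Yet $\nu\notin\mathcal L_2$, which contradicts settling. Thus the weights exist.

Finally, if $\lambda_{\bar\imath}=0$, then (7) gives $W_i(t)\ge0$ on every trajectory. This proves the last assertion. ∎

When both weights are positive, their ratio is the power scaling between master and slave.

### B. Structure of Linear Communication Laws

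For linear stations, the wave energy can be made classical. Consider finite-dimensional Hurwitz stations

$$\begin{pmatrix}y_i\\u_i\end{pmatrix}=\begin{pmatrix}\mathcal D_i&\mathcal C_i\\\mathcal B_i&\mathcal A_i\end{pmatrix}\begin{pmatrix}a_i\\v_i\end{pmatrix}, \tag{9}$$

whose blocks are transfer matrices in $\mathcal{RH}_\infty$. Let

$$\sigma_i=a^\top P_ia+2a^\top L_iy-|Q_iy|^2,\qquad \ker L_i\cap\ker Q_i=\{0\}. \tag{10}$$

This covers mechanical power, the scattering rate, and (3).

**Theorem 3 (Classical wave variables).** Suppose that the stations (9), with rates (10), are passive at an unbounded set of delays. Then there is a classically wave-based pair of real linear stations, with transfer matrices in $\mathcal H_\infty$, that has the same port behavior at every delay.

The new pair has no more wires than the original. It is obtained by deleting idle wires, as described below, and inserting a filter $\Phi_i$ at each transmitter and $\Phi_i^{-1}$ at the corresponding receiver. If (9) is static, the new stations are static.

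*Proof.* First, we delete idle wires. Define the matrices with $N$ blocks

$$\mathcal R_{i,N}=(\mathcal B_i,\ \mathcal A_i\mathcal B_{\bar\imath},\ \mathcal A_i\mathcal A_{\bar\imath}\mathcal B_i,\dots),\qquad \mathcal O_{i,N}=\operatorname{col}(\mathcal C_{\bar\imath},\ \mathcal C_i\mathcal A_{\bar\imath},\ \mathcal C_{\bar\imath}\mathcal A_i\mathcal A_{\bar\imath},\dots).$$

Let $\mathcal X_i$ be the span over $\mathbb R(s)$ of the columns of all $\mathcal R_{i,N}$. The ring $\mathcal{RH}_\infty$ is a principal ideal domain [19]. The stable vectors in $\mathcal X_i$ form a submodule with torsion-free quotient, hence a direct summand. There are therefore $U_i,V_i\in\mathcal{RH}_\infty$ such that $V_iU_i=I$ and the columns of $U_i$ span $\mathcal X_i$.

Replace $(\mathcal A_i,\mathcal B_i,\mathcal C_i)$ by $(V_i\mathcal A_iU_{\bar\imath},\,V_i\mathcal B_i,\,\mathcal C_iU_{\bar\imath})$. Since $U_iV_i$ is the identity on $\mathcal X_i$, all alternating products $\mathcal C\mathcal A\cdots\mathcal A\mathcal B$ are unchanged. These products and the $\mathcal D_i$ determine the port behavior at every delay. The transposed construction treats $\mathcal O_{i,N}$.

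Each nontrivial reduction removes a wire, so the process terminates. We may thus assume that, for some $N_0$, the matrices $\mathcal R_i=\mathcal R_{i,N_0}$ have full row rank and $\mathcal O_i=\mathcal O_{i,N_0}$ have full column rank. These ranks hold on the imaginary axis except at finitely many points, which we discard.

Second, we construct an energy at each frequency. By Remark 1, Theorem 1, and Lemma 1, all chains have nonnegative supply. Consider $N$-stage chains that end at station $i$, with $\mathcal L_2$ inputs and a common horizon tending to infinity. By Parseval's identity, the supply is the integral of a continuous Hermitian form $\Gamma_{i,N}(\omega)$ in the stacked inputs $\mathbf a=(a^N,\dots,a^1)$. Shift invariance and density extend its nonnegativity to inputs in $\mathcal L_2(\mathbb R)$. Localizing in frequency gives $\Gamma_{i,N}(\omega)\succeq0$.

For $N\ge N_0$, set

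$$\Pi_{i,N}(\omega)[u]=\inf\{\Gamma_{i,N}(\omega)[\mathbf a]:\ \mathcal R_{i,N}(j\omega)\mathbf a=u\}.$$

These are positive semidefinite Hermitian forms. They are measurable in $\omega$, as one sees by parametrizing the constraint with the pseudoinverse and taking the infimum over a countable dense set. They decrease with $N$, because a zero stage can be prepended.

Their limits $\Pi_i(\omega)$ are thus measurable Hermitian forms, with $\Pi_i(-\omega)=\overline{\Pi_i(\omega)}$. Appending one stage gives, for all complex $a$ and $v$,

$$0\le\Pi_i[\mathcal B_ia+\mathcal A_iv]\le\Pi_{\bar\imath}[v]+\sigma_i(a,\mathcal D_ia+\mathcal C_iv), \tag{11}$$

where $\sigma_i$ is extended as a Hermitian form.

Third, we bound these forms. Below, $c_0$ denotes positive constants independent of $\omega$. Setting $v=0$, and then $a=0$, in (11) gives

$$\Pi_i[\mathcal B_ia]\le c_0|a|^2,\qquad \Pi_i[\mathcal A_iv]+|Q_i\mathcal C_iv|^2\le\Pi_{\bar\imath}[v]. \tag{12}$$

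With $h=(L_i-\mathcal D_i^*Q_i^\top Q_i)\mathcal C_iv$, inequality (11) also gives

$$0\le\Pi_{\bar\imath}[v]+c_0|a|^2+2\operatorname{Re}a^*h .$$

Minimizing over $a$ yields $|h|^2\le c_0\Pi_{\bar\imath}[v]$. Together with (12) and the kernel condition in (10), this implies

$$|\mathcal C_iv|^2\le c_0\Pi_{\bar\imath}[v]. \tag{13}$$

Applying (12) and (13) block by block gives $|\mathcal O_iu|^2\le c_0\Pi_i[u]$ and $\Pi_i[\mathcal R_i\mathbf a]\le c_0|\mathbf a|^2$. Hence

$$c_0^{-1}\mathcal O_i^*\mathcal O_i\preceq\Pi_i\preceq c_0(\mathcal R_i\mathcal R_i^*)^{-1}.$$

By scalar rational spectral factorization, choose an outer $g\in\mathcal{RH}_\infty$ with

$$|g|^{-2}=1+c_0\sum_i\operatorname{tr}\big[(\mathcal O_i^*\mathcal O_i)^{-1}+(\mathcal R_i\mathcal R_i^*)^{-1}\big].$$

Then $|g|^4I\preceq|g|^2\Pi_i\preceq I$.

Finally, we factor. We use two standard facts [20], [21]:

- Let a bounded positive definite matrix function have a log-determinant integrable against $d\omega/(1+\omega^2)$. Then it equals $\Psi^*\Psi$ for some $\Psi\in\mathcal H_\infty$ with outer determinant. This factor is unique if $\Psi(1)\succ0$.
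- A quotient of an $\mathcal H_\infty$ function by a bounded outer function belongs to $\mathcal H_\infty$ if its boundary values are bounded.

Factor $|g|^2\Pi_i=\Psi_i^*\Psi_i$. Uniqueness and conjugate symmetry show that $\Psi_i$ is real. Put $\Phi_i=\Psi_i/g$, and define

$$\hat{\mathcal A}_i=\Phi_i\mathcal A_i\Phi_{\bar\imath}^{-1},\quad \hat{\mathcal B}_i=\Phi_i\mathcal B_i,\quad \hat{\mathcal C}_i=\mathcal C_i\Phi_{\bar\imath}^{-1},\quad \hat{\mathcal D}_i=\mathcal D_i .$$

By Cramer's rule, all entries are quotients of the kind just described. They are bounded on the axis by (12) and (13), so they belong to $\mathcal H_\infty$. The filters cancel in every product $\hat{\mathcal C}\hat{\mathcal A}\cdots\hat{\mathcal A}\hat{\mathcal B}$, and the port behavior is unchanged.

By (11) and Parseval's identity, the new stations satisfy

$$\int_0^\infty(|\hat v_i|^2-|\hat u_i|^2+\sigma_i)\,d\tau\ge0$$

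for $\mathcal L_2$ inputs. Truncate the inputs at time $t$. The integrand is then nonpositive after $t$, since $\sigma_i(0,y)\le0$. Causality gives $\|\hat u_i\|_t^2\le\|\hat v_i\|_t^2+W_i(t)$.

For static stations, $U_i$, $V_i$, and $\Pi_i$ can be taken constant and real, and we use $\Phi_i=\Pi_i^{1/2}$. ∎

**Remark 3.** Apply Theorem 3 with the rates (3). Every stable rational law that offsets a shortage $\alpha$ at all delays, in the sense that $W_m+W_s\ge0$, has the port behavior of a multi-port wave law with excess passivity at least $\alpha$. Hence, for any criterion that depends only on port behavior, no such law outperforms the multi-port wave laws with $\mathcal H_\infty$ weights. Among static laws, constant scattering weights suffice. In this sense the direction proposed in [9] is exhaustive.

For linear stations, passivity at one long delay already gives an approximate conclusion. Let $S(s,z)$ be the closed-loop transfer matrix from $(a_m,a_s)$ to $(y_m,y_s)$, with $z$ in place of $e^{-sT}$.

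**Corollary 1 (One finite delay).** Consider (9) with scattering rates. Suppose that $\mathcal A_m\mathcal A_s$ has spectral radius below $1$ on the imaginary axis, including infinity, and let

$$\tau_0=\sup_{\omega,\,|z|=1}\|\partial_\omega S(j\omega,z)\| .$$

If the teleoperator is passive at one delay $T$, then the pair becomes wave-based when both port outputs are divided by $1+\pi\tau_0/(2T)$.

*Proof.* By compactness, some power of $\mathcal A_m\mathcal A_s$ has $\mathcal H_\infty$ norm below $1$. Thus $S(s,e^{-sT'})\in\mathcal H_\infty$ for every $T'$, and $\tau_0$ is finite.

Changing the sign of $z$ conjugates $S$ by $\operatorname{diag}(I,-I)$ and preserves its norm. Given $\omega$ and $|z|=1$, choose $\omega'$ with $|\omega'-\omega|\le\pi/(2T)$ and $e^{-j\omega'T}=\pm z$. Passivity at $T$ gives $\|S(j\omega',z)\|\le1$. Hence $\|S(j\omega,z)\|\le1+\pi\tau_0/(2T)$. The attenuated pair is passive at all delays, and Theorem 1 applies. ∎

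### C. Cost of Delay Independence

We now compare wave-based teleoperators with teleoperators that need to be passive at only one known delay.

A *$T$-behavior* is a possibly nonlinear map $\mathcal S:(a_m,a_s)\mapsto(y_m,y_s)$ on $\mathcal L_{2e}$ that commutes with all $\Delta_\theta$ and respects the delay. This means that $y_i|_{[0,t]}$ depends only on $a_i|_{[0,t]}$ and $a_{\bar\imath}|_{[0,(t-T)^+]}$. For scattering rates, it is passive if $\|\mathcal Sa\|_t\le\|a\|_t$ for all $a$ and $t$.

**Theorem 4 (Four-experiment inequality and sharp loss).** Fix $T>0$.

1. Let $W_i(a_m,a_s)$ denote $W_i(2T)$ under port inputs $(a_m,a_s)$. For any supply rates, every wave-based teleoperator satisfies
$$W_m(a_m,a_s)+W_m(a_m',a_s')+W_s(a_m,a_s')+W_s(a_m',a_s)\ge0. \tag{14}$$
2. For scattering rates and every passive $T$-behavior $\mathcal S$, the map $\mathcal S/\sqrt2$ is the behavior at delay $T$ of a classically wave-based pair.
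3. For scattering rates and ports of equal dimension, consider the passive $T$-behavior
$$\mathcal S^\circ(a_m,a_s)=\tfrac1{\sqrt2}\,\Delta_T(a_m+a_s,\ a_m-a_s).$$
Suppose that a wave-based teleoperator, linear or not, has a behavior $\mathcal S$ at delay $T$ with $\|\mathcal Sa-\mathcal S^\circ a\|_{2T}\le\eta\|a\|_{2T}$ for all $a$. Then $\eta\ge1-1/\sqrt2$. In particular, the constant in statement 2 is optimal.

*Proof.* Nothing is received during $[0,T]$. Hence $E_i(u_i,T)$ depends only on $a_i$, and it is finite by (2). Call it $e_i(a_i)$. Monotonicity and (2) at time $2T$ give

$$e_m(a_m)-e_s(a_s)\le W_m(a_m,a_s),\qquad e_s(a_s)-e_m(a_m)\le W_s(a_m,a_s).$$

When these bounds are applied to the four terms of (14), their left-hand sides cancel. This proves statement 1.

For statement 2, define

$$F_m(a,w)(t)=\mathcal S_m(\Delta_Ta,w)(t+T).$$

This map is causal. It commutes with delays because $\mathcal S$ does and $\mathcal S_m(\Delta_Ta,w)$ vanishes on $[0,T]$. Truncating $w$ at $t$ and using passivity up to $t+T$ gives

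$$\|F_m(a,w)\|_t^2\le\|a\|_t^2+\|w\|_t^2 .$$

Define $F_s$ symmetrically, and use the stations

$$u_i=a_i/\sqrt2,\qquad y_i=F_i(a_i,\sqrt2\,v_i)/\sqrt2 .$$

They satisfy $\|u_i\|_t^2+\|y_i\|_t^2\le\|a_i\|_t^2+\|v_i\|_t^2$. At delay $T$ we have $\sqrt2\,v_i=\Delta_Ta_{\bar\imath}$, and therefore $y=\mathcal Sa/\sqrt2$.

For statement 3, we may assume $\eta\le1$. Take $\varphi$ supported in $[0,T]$ with $\|\varphi\|=1$. Set $a_m=a_s=\varphi$ and $a_m'=a_s'=-\varphi$. In each term of (14), the total input has norm $\sqrt2$, and $\mathcal S^\circ$ delivers an output of norm $\sqrt2$ to the port concerned. The output of $\mathcal S$ at that port has norm at least $\sqrt2(1-\eta)$.

Each term is thus at most $1-2(1-\eta)^2$, and (14) gives $\eta\ge1-1/\sqrt2$. Taking $\mathcal S=\rho\,\mathcal S^\circ$ with $0\le\rho\le1$ gives $\rho\le1/\sqrt2$. ∎

**Remark 4.** By Theorem 1, statements 1 and 3 apply to every pair that satisfies Assumptions 1 and 2 and is passive at all delays. Four experiments at the nominal delay can therefore show that such a controller loses passivity at every sufficiently long delay, without access to its internal signals.

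The input pattern in (14) resembles the Bell test of [22]. The constant in statement 2 has a counterpart in function theory: Knese [23, Sec. 3] extends polynomials from a curve $w^2=b(z)$, with $b$ a finite Blaschke product, to the bidisk at a cost of at most $\sqrt2$ in norm.

## V. ILLUSTRATIVE EXAMPLES

All examples in this section use scattering rates.

### A. A Shared Virtual Tool

A natural design goal is to let the operator and the environment hold a common mass $2\mu>0$. Each is attached to it by a lossless line of unit impedance and travel time $T/2$. The corresponding behavior is

$$S(s)=\frac{e^{-sT}}{1+\mu s}\begin{pmatrix}\mu s&1\\1&\mu s\end{pmatrix}.$$

It is lossless and perfectly transparent at zero frequency. If $T$ is known, it can be implemented by transmitting the port inputs.

Take a nonzero smooth function $p$ supported in $(0,T)$, and let $r=\dot p$. Apply

$$a_m=p+\mu\dot p,\qquad a_s=r+\mu\dot r,\qquad a_i'=-a_i .$$

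Since $\int p\dot p=\int r\dot r=0$, the left-hand side of (14) equals

$$2\big(\|a_m\|^2+\|a_s\|^2-\|\mu\dot p+r\|^2-\|p-\mu\dot r\|^2\big)=-8\mu\|\dot p\|^2<0 .$$

Thus, for every mass and every nominal delay, no pair satisfying Assumptions 1 and 2 can render this tool exactly and remain passive at all delays. Neither nonlinear processing nor additional wires can change this.

### B. Limits of the Converse

*Assumption 2 cannot be dropped.* Let the slave return $u_s=v_s$ and output $y_s=0$. Let the master use

$$u_m=a_m,\qquad \dot x=|v_m|^2-|a_m|^2,\qquad y_m=x^+v_m .$$

Assumption 1 holds. In closed loop, $v_m=\Delta_{2T}a_m$, so $x\le0$ and $y_m=0$. The teleoperator is therefore passive at every delay.

Now consider the master–slave–master chain with port inputs $\varphi,0,0$ and a common horizon $t$. Its supply is $\|\varphi\|_t^2-\|\varphi\|_t^6/3$, which is negative for large $\varphi$. By Lemma 1, the pair is not wave-based.

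*The converse fails for three stations.* Connect a hub to two stations that have no ports and return what they receive. The hub has a scalar port $(a,y)$ and uses

$$u_1=(a,v_{2,1}),\qquad u_2=(a,v_{1,1}),\qquad y=2(v_{1,2}-v_{2,2}),$$

where $v_{j,k}$ is the $k$th component received from station $j$. Constant delays commute, so $y=0$ and the network is passive for all such delays.

Suppose that the four directed links had wave energies satisfying (2), with sums over the links at the hub. Fix a horizon $t$ and a signal $\varphi$ with $\|\varphi\|_t=1$. The remote stations cannot increase the energy of a message.

Driving the hub with $a=\varphi$ alone shows that $(\varphi,0)$ has energy at most $1$ on link 2. Driving it with $v_2=(\varphi,0)$ alone then shows that $(0,\varphi)$ has energy at most $1$ on link 1. But $v_1=(0,\varphi)$ alone releases $\|y\|_t^2=4$, a contradiction.

## VI. CONCLUSION

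For two continuous, resettable, time-invariant stations, passivity at all constant delays is equivalent to the existence of wave energies. Stability against all passive terminations at arbitrarily long delays forces such energies up to port weights. For stable rational stations with the usual supply rates, they become classical wave variables. Relative to passive designs for one known delay, wave-based realization costs exactly a factor $1/\sqrt2$ in the worst case.

The nonlinear energies (4) are given by a variational formula, and we have not shown that they are smooth or efficiently computable. Finding conditions for finite-dimensional representations, and identifying the multilateral networks that admit a converse, are natural next problems.

## REFERENCES

[1] R. J. Anderson and M. W. Spong, "Bilateral control of teleoperators with time delay," *IEEE Trans. Autom. Control*, vol. 34, pp. 494–501, 1989.

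[2] G. Niemeyer and J.-J. E. Slotine, "Stable adaptive teleoperation," *IEEE J. Ocean. Eng.*, vol. 16, pp. 152–162, 1991.

[3] S. Hirche, T. Matiakis, and M. Buss, "A distributed controller approach for delay-independent stability of networked control systems," *Automatica*, vol. 45, 2009.

[4] I. G. Polushin, "A generalization of the scattering transformation for conic systems," *IEEE Trans. Autom. Control*, vol. 59, 2014.

[5] I. G. Polushin, "Interconnections of dissipative networks through a dynamic scattering controller," arXiv:2609.21934, 2026.

[6] J.-H. Ryu, J. Artigas, and C. Preusche, "A passive bilateral control scheme for a teleoperator with time-varying communication delay," *Mechatronics*, vol. 20, 2010.

[7] M. Franken, S. Stramigioli, S. Misra, C. Secchi, and A. Macchelli, "Bilateral telemanipulation with time delays: A two-layer approach combining passivity and transparency," *IEEE Trans. Robot.*, vol. 27, 2011.

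[8] D. A. Lawrence, "Stability and transparency in bilateral teleoperation," *IEEE Trans. Robot. Autom.*, vol. 9, 1993.

[9] G. Q. B. Tran, T. Miyoshi, and H. D. Tho, "Wave-based bilateral teleoperation between nonlinear manipulators with direct contact force feedback," arXiv:2608.20043, 2026.

[10] J. E. Colgate and N. Hogan, "Robust control of dynamically interacting systems," *Int. J. Control*, vol. 48, pp. 65–88, 1988.

[11] S. Z. Khong and A. van der Schaft, "Converse passivity theorems," arXiv:1701.00249, 2017.

[12] A. Jokić and I. Nakić, "On structured Lyapunov functions and dissipativity in interconnected LTI systems," arXiv:1905.05854, 2019.

[13] J. Chen and H. A. Latchman, "Frequency sweeping tests for stability independent of delay," *IEEE Trans. Autom. Control*, vol. 40, 1995.

[14] A. Packard and J. Doyle, "The complex structured singular value," *Automatica*, vol. 29, 1993.

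[15] J. C. Willems, "Dissipative dynamical systems, Part I: General theory," *Arch. Ration. Mech. Anal.*, vol. 45, 1972.

[16] G. Giacomelli and A. Politi, "Relationship between delayed and spatially extended dynamical systems," *Phys. Rev. Lett.*, vol. 76, 1996.

[17] A. Megretski and S. Treil, "Power distribution inequalities in optimization and robustness of uncertain systems," *J. Math. Syst. Estim. Control*, vol. 3, pp. 301–319, 1993.

[18] M. Sion, "On general minimax theorems," *Pacific J. Math.*, vol. 8, 1958.

[19] M. Vidyasagar, *Control System Synthesis: A Factorization Approach*. MIT Press, 1985.

[20] N. Wiener and P. Masani, "The prediction theory of multivariate stochastic processes, I," *Acta Math.*, vol. 98, 1957.

[21] M. Rosenblum and J. Rovnyak, *Hardy Classes and Operator Theory*. Oxford University Press, 1985.

[22] J. F. Clauser, M. A. Horne, A. Shimony, and R. A. Holt, "Proposed experiment to test local hidden-variable theories," *Phys. Rev. Lett.*, vol. 23, 1969.

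[23] G. Knese, "Polynomials defining distinguished varieties," arXiv:0909.1818, 2009.
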